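# Speed planning among moving obstacles: Hidden convexity and global optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed planning along a given path must respect speed limits, which depend on position, and moving obstacles, which depend on time. Even after the passing order is fixed, the problem is non convex in each of the usual variables, and the slack convex feasible set algorithm (SCFS) of Liu and Tomizuka guarantees only a KKT point. This paper shows that the continuous time problem has a hidden convexity. The obstacle corridor and the upper speed limit are arbitrary. The acceleration bounds and the convex costs on acceleration and speed must not depend on position, but a position dependent cost that is convex and nondecreasing in the squared speed is allowed. The arrival time is fixed, or else the speed cost per unit distance is nonincreasing. It is proved that all sublevel sets are connected, and that a local optimum is global if it is strict or spends no time at rest. For quadratic acceleration cost without hard acceleration bounds, and speeds bounded away from zero, an SCFS iteration reaches the global optimal cost at rate $O(1/k)$. The rate is linear if the speed cost is strongly convex. The constants do not depend on the number of obstacles.

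**Keywords:** Optimal control; Non convex optimization; Hidden convexity; Motion planning

## 1. Introduction

A robot in a dynamic environment often plans a path first and a speed profile second [4]. In the second step it decides whether to pass or to yield to each obstacle, and then optimizes the profile for that passing order. Real time planners use local methods for this optimization. It is therefore important to know whether a local method can miss a better profile with the same passing order.

Liu and Tomizuka [1] extended the convex feasible set algorithm [2] to nonlinear dynamics by means of slack variables. One of their examples takes the time stamps along the path as the state, as in [3]. In these variables both the speed limits and the obstacle constraints are linear. The acceleration is nonlinear, so their theory yields a KKT point of unknown quality.

Global results are available when one ingredient is absent. Minimum time planning is convex in the squared speed [5,6], and deadlines can be added [7], but yielding to an obstacle is a reverse convex constraint in that variable. Moving obstacles can be treated exactly when the speed and acceleration bounds are constant [8]. Time windows and varying speed limits give a convex problem when acceleration is ignored [9]. Hidden convexity has also been studied for jerk limits without moving obstacles [13].

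When the ingredients are combined, existing methods use local nonlinear programming [3,10], dynamic programming [11] or semidefinite relaxation [12]. The conflict between the spatial and the temporal parametrization is described in [10]. To my knowledge, no earlier result excludes spurious local optima in this case.

This paper proves such a result, with no restriction on the speed range or on the shape of the corridor and the speed limit. The new step is an identity that writes the second variation at every KKT point of a regularized problem as a sum of nonnegative terms. It completes a square in the classical manner of Legendre and Jacobi, but only where a certain costate is positive. Because the time stamps of [1,3] make the regularized feasible set convex, Courant's mountain pass theorem then leaves room for only one KKT point.

Section 2 formulates the problem. Section 3 describes the SCFS iteration and what obstructs a global guarantee. Section 4 proves the hidden convexity, and Section 5 derives the convergence rates. Section 6 gives examples and Section 7 concludes.

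## 2. Problem formulation

### 2.1. The notations

The path coordinate is $s\in[0,S]$ and the initial speed is $v_0\ge0$. A *profile* consists of a duration $T_x>0$ and a function $x\in H^2(0,T_x)$ with
$$x(0)=0,\qquad \dot x(0)=v_0,\qquad x(T_x)=S,\qquad \dot x\ge0 .$$
We set $x(t)=S$ for $t>T_x$, and write $v=\dot x$, $a=\ddot x$ on $[0,T_x]$. The squared speed $w_x:[0,S]\to[0,\infty)$ is given by $w_x(x(t))=v(t)^2$. It is well defined and continuous, since $v=0$ on any interval where $x$ is constant. The distance between profiles is
$$d(x,y)=|T_x-T_y|+\|x-y\|_\infty+\|w_x-w_y\|_\infty .$$
Dots denote derivatives in $t$. Primes on functions of $s$ denote derivatives in $s$. We write $c_+=\max(c,0)$.

### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem*). Minimize over all profiles
$$J(x)=E(x)+\int_0^S\psi(s,w_x(s))\,ds,\qquad E(x)=\int_0^{T_x}\big(\phi(a)+f(v)\big)\,dt,\tag{1}$$
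subject to
$$\underline x(t)\le x(t)\le\bar x(t)\ \ \forall t\ge0,\qquad w_x(s)\le\bar w(s)\ \ \forall s,\qquad \underline T\le T_x\le\bar T.\tag{2}$$

Here $0<\underline T\le\bar T<\infty$. The functions $\underline x,\bar x,\bar w$ are arbitrary, and may be discontinuous or infinite. The corridor $[\underline x,\bar x]$ encodes the obstacles and the passing order. A stop sign corresponds to $\bar w(s)=0$.

**Assumption 2** (*Cost Function*). The function $\phi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $\phi(a)\ge\alpha a^2-\beta$ for some $\alpha,\beta>0$. The function $f:[0,\infty)\to\mathbb R$ is convex and continuous. The function $\psi(s,w)$ is measurable in $s$, bounded on bounded sets, and convex and nondecreasing in $w\ge0$.

Hard acceleration bounds are imposed by setting $\phi=\infty$ outside an interval. With $\phi=0$ inside the interval, $f=1$ and $\psi=0$, Problem 1 is the minimum time problem.

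**Assumption 3** (*Arrival Time*). Either $\underline T=\bar T$, or $f(v)/v$ is nonincreasing on $(0,\infty)$.

For example, the second alternative holds for $f(v)=\gamma+(v_{\rm ref}-v)_+^2$ with $\gamma\ge0$.

**Definition 4.** A feasible profile of finite cost is a *local optimum* if it minimizes $J$ among the feasible profiles in a $d$-neighborhood. It is *strict* if it is the only minimizer there. A profile *waits* if $\{t\in[0,T_x]:v(t)=0\}$ has positive measure. A profile $z$ lies *between* $x$ and $y$ if $T_z$ is between $T_x$ and $T_y$, and $z(t)$ is between $x(t)$ and $y(t)$ for all $t$.

## 3. The slack convex feasible set algorithm on time stamps

### 3.1. The algorithm

A profile with positive speed is determined by its *pace* $r(s)=w(s)^{-1/2}$, a positive function in $H^1(0,S)$. Its time stamps are $t_r(s)=\int_0^s r$, and its acceleration is $a=-r'/r^3$. Each constraint in (2) bounds a value of $t_r$ or of $r$. Hence the set $\Gamma$ of paces satisfying (2) and $r(0)=1/v_0$ is convex.

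For $\phi(a)=a^2$ the cost is
$$J(r)=\int_0^S\frac{r'^2}{r^5}\,ds+R(r),\qquad R(r)=\int_0^S\big(rf(1/r)+\psi(s,r^{-2})\big)\,ds,$$
and $R$ is convex. Following the idea of [1], we introduce a slack $Y\ge r'^2/r^5$. We obtain a convex feasible set by replacing $r^5$ with its tangent, so the Hessian bound used in [1] is not needed.

**Algorithm 1** (*SCFS on Time Stamps*). Start from $r_0\in\Gamma$. Given $r_k$, let $r_{k+1}$ solve the convex problem
$$\min_{r\in\Gamma,\;Y\ge0}\ \int_0^S Y\,ds+R(r)\quad\text{s.t.}\quad r'^2\le Y\,r_k^4(5r-4r_k),\quad 5r\ge4r_k .\tag{3}$$

### 3.2. Limitations

Convexity of (3) says nothing about the quality of the limit, and none of the usual variables makes Problem 1 convex.

- In the pace, the integrand $r'^2/r^5$ is non convex, and a bound $|a|\le A$ becomes the non convex constraint $|r'|\le Ar^3$.
- In the position $x(t)$, the average of two profiles that obey a stop sign at different times need not stop.
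- In the squared speed, the average of two different profiles with positive speed and equal durations arrives too early.

## 4. Hidden convexity

### 4.1. Theoretical results

Although all three averages can fail, there is always a profile with the useful properties of an average.

**Theorem 5** (*Interpolation*). *Let Assumptions 2 and 3 hold, let $x,y$ be feasible with finite cost, and let $\lambda\in[0,1]$. There is a profile $z$ between $x$ and $y$ such that*
$$w_z\le(1-\lambda)w_x+\lambda w_y,\qquad T_z\le(1-\lambda)T_x+\lambda T_y,\qquad E(z)\le(1-\lambda)E(x)+\lambda E(y).$$
*In particular, $z$ is feasible and $J(z)\le(1-\lambda)J(x)+\lambda J(y)$.*

**Theorem 6** (*Global Optimality*). *Under Assumptions 2 and 3:*

1. *For every $\ell\in\mathbb R$, the set of feasible profiles with $J\le\ell$ is compact and connected.*
2. *Every local optimum that is strict, or that does not wait, is a global optimum.*
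3. *The optimal cost is a convex function of the squared speed limit $\bar w$.*

These are the main results. We first analyze a regularized problem and then pass to the limit. Both steps use the following standard fact.

**Lemma 7.** *Let $x_k$ be profiles whose initial speeds converge to $v_0$, whose durations $T_k$ lie in a compact subset of $(0,\infty)$, and for which $\int\ddot x_k^2\,dt$ is bounded. A subsequence converges in $d$ to a profile $x$. As functions of $t/T_k\in[0,1]$, its speeds converge uniformly and its accelerations converge weakly in $L^2$. Moreover $E(x)\le\liminf E(x_k)$ along this subsequence.*

**Proof.** The functions $\theta\mapsto x_k(T_k\theta)$ are bounded in $H^2(0,1)$. A subsequence converges weakly in $H^2$ and strongly in $C^1$, with $T_k\to T$. Given $s$, choose $\theta$ with $x_k(T_k\theta)=s$. Then
$$|w_{x_k}(s)-w_x(s)|\le|\dot x_k(T_k\theta)^2-\dot x(T\theta)^2|+|w_x(x(T\theta))-w_x(x_k(T_k\theta))|,$$
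which tends to zero uniformly. The last claim is weak lower semicontinuity of convex integrals. □

### 4.2. The regularized problem

**Problem 8** (*The Regularized Problem*). The data are as follows.

- The initial speed $v_0$ is positive.
- $\phi\in C^2(\mathbb R)$ satisfies $\phi\ge0$ and $0<\inf\phi''\le\sup\phi''<\infty$.
- $f\in C^2(0,\infty)$ satisfies $f''>0$ and $f(v)\ge\epsilon v^{-3}-C(1+v)$ for some $\epsilon,C>0$.
- There are gates $0<s_1<\dots<s_N=S$ with compact time intervals $I_1,\dots,I_N$. Either $I_N$ is a point or $f(v)/v$ is nonincreasing.
- $n\in L^\infty(0,S)$ is nonnegative.

Minimize $G(r)=E(r)+\int_0^S nr^{-2}\,ds$ over the convex set
$$K=\{r\in H^1(0,S):\ r>0,\ r(0)=1/v_0,\ t_r(s_i)\in I_i\ \forall i\},$$
which is assumed to be nonempty.

We need three elementary properties. Below, $C$ denotes positive constants.

*Compactness.* On a sublevel set of $E$ in $K$, the quantities $T$, $\int a^2dt$ and $\int v^{-3}dt$ are bounded. Hence $|v(t)-v(t')|\le C|t-t'|^{1/2}$, the speed is bounded above, and $T$ is bounded below. If $\min v=\delta$, then $v\le2\delta$ on an interval of length at least $\min(\delta^2/C^2,T/2)$. The bound on $\int v^{-3}dt$ therefore keeps $\delta$ away from zero.

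Thus $r$, $1/r$ and $\|r'\|_2$ are bounded on the sublevel set. By Lemma 7, the sublevel sets of $E$ and $G$ are compact in the uniform norm. In particular, $G$ attains its minimum.

*Second derivatives.* Write $G(r)=\int L(s,r,r')\,ds$, where
$$L(s,r,q)=r\phi(-q/r^3)+rf(1/r)+n(s)r^{-2}.$$
For $r$ in a compact subset of $(0,\infty)$,
$$C^{-1}\le L_{qq}\le C,\qquad|L_{rq}|\le C(1+|q|),\qquad|L_{rr}|\le C(1+q^2).\tag{4}$$
So $G$ is twice continuously differentiable along segments, with second derivative
$$Q_r(h)=\int_0^S\big(L_{qq}h'^2+2L_{rq}hh'+L_{rr}h^2\big)\,ds .$$
On any set where $r$, $1/r$ and $\|r'\|_2$ are bounded, (4) gives constants $\gamma,C_0>0$ such that
$$Q_r(h)\ge\gamma\|h'\|_2^2-C_0\|h\|_\infty^2.\tag{5}$$

*Multipliers.* Call $r\in K$ a *KKT point* if $G'(r)(\tilde r-r)\ge0$ for all $\tilde r\in K$. Write $t_h(s)=\int_0^sh$. There are finitely many gates, so Farkas' lemma gives multipliers $\mu_i\in\mathbb R$ with
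$$G'(r)h+\sum_i\mu_it_h(s_i)=0\quad\text{for all }h\in H^1\text{ with }h(0)=0,\tag{6}$$
and with $\mu_it_h(s_i)\le0$ for each $i$ whenever $r+h\in K$. Call $h$ *critical* if $h(0)=0$ and $t_h(s_i)=0$ whenever $\mu_i\ne0$ or $I_i$ is a point.

The next lemma is the core of the paper.

**Lemma 9** (*Second Variation*). *At every KKT point $r$ of Problem 8, $Q_r(h)>0$ for every critical $h\neq0$.*

**Proof.** We use the time $t\in[0,T]$ of the profile $x$ with pace $r$ as the independent variable. For $h$ with $h(0)=0$, put
$$u(t)=t_h(x(t)),\qquad b=v\ddot u+2a\dot u,\qquad p=\phi'(a),\qquad m=2n(x)v^2\ge0 .$$
Then $u(0)=0$, and $\dot u=h/r$ ranges over all functions in $H^1(0,T)$ that vanish at $0$.

Replacing $r$ by $r+\varepsilon h$ multiplies the time element at each position by $1+\varepsilon\dot u$. The speed and the acceleration at that position become
$$v_\varepsilon=\frac v{1+\varepsilon\dot u},\qquad a_\varepsilon=\frac{\dot v_\varepsilon}{1+\varepsilon\dot u}=a-\varepsilon b+3\varepsilon^2(a\dot u^2+v\dot u\ddot u)+O(\varepsilon^3).$$
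Consequently,
$$G(r+\varepsilon h)=\int_0^T\Big[(1+\varepsilon\dot u)\big(\phi(a_\varepsilon)+f(v_\varepsilon)\big)+\frac{mv}{2(1+\varepsilon\dot u)^2}\Big]dt .$$
Differentiating at $\varepsilon=0$ gives
$$G'(r)h=\int_0^T\big[(\phi+f-vf'-mv)\dot u-pb\big]dt,\tag{7}$$
$$Q_r(h)=\int_0^T\big[\phi''b^2+4pv\,\dot u\ddot u+(2ap+v^2f''+3mv)\dot u^2\big]dt.\tag{8}$$

*Step 1: the costate equations.* Let $\mu(t)=\sum_{i:\,s_i\ge x(t)}\mu_i$, so that $\sum_i\mu_it_h(s_i)=\int\mu\dot u\,dt$. Define
$$c=\frac{ap-\phi+vf'-f-\mu}{v},\qquad M=m+vf''>0 .$$
Equations (6) and (7) say that
$$\int_0^T\big[(ap+vc+vm)\dot u+pv\,\ddot u\big]dt=0$$
for all admissible $\dot u$. Hence $pv$ is absolutely continuous, has derivative $ap+vc+vm$, and vanishes at $T$.

It follows that $p$ and $a=(\phi')^{-1}(p)$ are absolutely continuous. So is $c$, apart from jumps at gates with $\mu_i\neq0$. Between gates, $\frac d{dt}(vc)=a\dot p+avf''$. Therefore, almost everywhere,
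$$\phi''\dot a=\dot p=c+m,\qquad v\dot c=aM.\tag{9}$$

Integrate the term $2pv\,\frac d{dt}(\dot u^2)$ in (8) by parts. Since $\dot u(0)=0$ and $p(T)=0$,
$$Q_r(h)=\int_0^T\big[\phi''b^2+v(M-2c)\dot u^2\big]dt.\tag{10}$$
The integrand is nonnegative wherever $c\le0$.

*Step 2: a correction where $c>0$.* Define
$$P=c_+\,(2vu\dot u+au^2).$$
At each jump of $c$ we have $u=0$, because $h$ is critical. Hence $P$ is absolutely continuous on $[0,T]$.

Clearly $P(0)=0$, and $P(T)=0$ if $u(T)=0$. If $u(T)\ne0$, then $\mu_N=0$ and $I_N$ is not a point, so $vf'\le f$. Together with $p(T)=0$ and $\phi\ge0$, this gives $c(T)\le0$. Thus $P(T)=0$ in both cases, and we may add $\dot P$ to the integrand of (10).

Almost everywhere on $\{c\le0\}$ we have $\dot P=0$. On $\{c>0\}$, (9) gives
$$\dot P=\frac{aM}v\,(2vu\dot u+au^2)+2vc\,\dot u^2+2cub+\frac{c(c+m)}{\phi''}\,u^2 .$$
Collecting terms,
$$\begin{aligned}Q_r(h)={}&\int_{\{c\le0\}}\big[\phi''b^2+v(M-2c)\dot u^2\big]dt\\&+\int_{\{c>0\}}\Big[\frac{(\phi''b+cu)^2}{\phi''}+\frac Mv\,(v\dot u+au)^2+\frac{cm}{\phi''}\,u^2\Big]dt.\end{aligned}\tag{11}$$

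Every term is nonnegative. If $Q_r(h)=0$, then almost everywhere either $\dot u=0$ or $v\dot u+au=0$. So $|\dot u|\le C|u|$. Since $u(0)=0$, Gronwall's inequality gives $u=0$, and hence $h=0$. □

**Lemma 10.** *Every KKT point $r$ of Problem 8 is a strict local minimizer of $G$ on $K$ in the $H^1$ norm.*

**Proof.** Otherwise there are $r+\varepsilon_kh_k\in K$ with $\varepsilon_k\downarrow0$, $\|h_k'\|_2=1$ and $G(r+\varepsilon_kh_k)\le G(r)$. We may assume that $h_k\to h$ weakly in $H^1$ and uniformly. By Taylor's theorem and (6), there are $\tilde r_k\to r$ in $H^1$ with
$$-\sum_i\mu_it_{h_k}(s_i)+\frac{\varepsilon_k}2\,Q_{\tilde r_k}(h_k)\le0 .$$
Each term $-\mu_it_{h_k}(s_i)$ is nonnegative, and $Q_{\tilde r_k}(h_k)$ is bounded. Hence $h$ is critical and $Q_{\tilde r_k}(h_k)\le0$. By (5), $h\ne0$.

By (4), along a subsequence the coefficients $L_{rr}$ at $\tilde r_k$ converge in $L^1$, the $L_{rq}$ converge in $L^2$, and the $L_{qq}$ converge boundedly almost everywhere. In particular, $L_{qq}^{1/2}h_k'$ converges weakly in $L^2$ to the corresponding expression at $(r,h)$. Thus $Q_r(h)\le\liminf Q_{\tilde r_k}(h_k)\le0$, which contradicts Lemma 9. □

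We now use Courant's theorem [14, Theorem II.1.1]. *If a coercive function $e\in C^1(\mathbb R^j)$ has two distinct strict local minimizers, then it has a critical point that is not a local minimizer. The value at that point is the infimum of $\max_\Sigma e$ over compact connected sets $\Sigma$ containing the two minimizers.*

**Proposition 11** (*Uniqueness*). *Problem 8 has exactly one KKT point, which is its unique global minimizer.*

**Proof.** A global minimizer exists and is a KKT point. Suppose that $r^0\ne r^1$ are KKT points, and let $\ell$ be the maximum of $G$ on the segment joining them. Choose $\Omega$ so large that every $r\in K$ with $G(r)\le\ell$ satisfies strictly the three inequalities defining
$$K_\Omega=\{r\in K:\ \Omega^{-1}\le r\le\Omega,\ \|r'\|_2\le\Omega\}.$$
This set is closed, bounded and convex in $H^1$.

Let $\Pi h\in\mathbb R^j$ list the values of $h$ on a grid of mesh $\delta<\gamma/(2C_0)$, with the constants of (5) on $K_\Omega$. Since $\|h\|_\infty^2\le2|\Pi h|^2+2\delta\|h'\|_2^2$, the function
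$$r\mapsto G(r)+C_0|\Pi r-\theta|^2$$
is strongly convex on $K_\Omega$ for every $\theta\in\mathbb R^j$. Its unique minimizer $r(\theta)$ depends continuously on $\theta$ in $H^1$. Its minimum $e(\theta)$ is coercive and $C^1$, with $\nabla e(\theta)=2C_0(\theta-\Pi r(\theta))$.

Let $\hat r\in K_\Omega$ be any KKT point. By convexity, $r(\Pi\hat r)=\hat r$. By Lemma 10, for $\theta$ near $\Pi\hat r$,
$$e(\theta)=G(r(\theta))+C_0|\Pi r(\theta)-\theta|^2\ge G(\hat r),$$
with equality only at $\theta=\Pi\hat r$. So $\Pi\hat r$ is a strict local minimizer of $e$.

In particular, $\Pi r^0$ and $\Pi r^1$ are strict local minimizers. They are distinct because $r(\Pi r^i)=r^i$, and $e\le\ell$ on the segment joining them. Courant's theorem gives a critical point $\theta^*$ with $e(\theta^*)\le\ell$ that is not a local minimizer.

Put $r^*=r(\theta^*)$. Then $\Pi r^*=\theta^*$, so $G(r^*)\le\ell$ and $r^*$ is stationary for $G$ on $K_\Omega$. The added inequalities are inactive, so $r^*$ is a KKT point on $K$. As shown above, $\theta^*$ is then a strict local minimizer, a contradiction. □

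**Corollary 12.** *In Problem 8, replace $G$ by*
$$F(r)=E(r)+\int_0^S\Psi(s,w)\,ds+g(T),$$
*where $w=r^{-2}$ and $T=t_r(S)$. Suppose that $\Psi$ satisfies the conditions on $\psi$ in Assumption 2 and is $C^1$ in $w$, and that $g$ is $C^1$, convex and nondecreasing. Then the sublevel sets of $F$ in $K$ are compact and connected in the uniform norm. If $r$ is a minimizer, $n=\Psi_w(\cdot,w)$ and $\mu_0=g'(T)$, then*
$$E(r)+\int_0^Sn\,(w-\tilde w)\,ds+\mu_0(T-\tilde T)\le E(\tilde r)\qquad\forall\tilde r\in K.\tag{12}$$

**Proof.** The added terms are continuous and bounded below, which gives compactness. Any local minimizer $r$ of $F$ is a KKT point of Problem 8 with the weight $n$ and with $f+\mu_0$ in place of $f$. These data are admissible because $n\ge0$ and $\mu_0\ge0$. Proposition 11 gives (12), with strict inequality for $\tilde r\ne r$.

By convexity of $\Psi$ and $g$, it follows that $F(r)<F(\tilde r)$ for $\tilde r\neq r$. So $F$ has only one local minimizer. If a sublevel set split into two disjoint nonempty compact sets, each would contain a local minimizer. □

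### 4.3. Removing the regularization

Fix feasible profiles $x,y$ of Problem 1 with finite cost.

**Lemma 13.** *There are instances of Problem 8, with functionals $E_k$ and feasible sets $K_k$, and profiles $x_k,y_k\in K_k$, with the following properties.*

*(a) The profiles $x_k,y_k$ have durations $T_x,T_y$ and converge to $x,y$ in $d$. Moreover $\limsup E_k(x_k)\le E(x)$ and $\limsup E_k(y_k)\le E(y)$.*

*(b) The $E_k$ are uniformly bounded below on $K_k$. If $z_k\in K_k$ and $E_k(z_k)$ is bounded, then a subsequence converges in $d$ to a profile $z$ between $x$ and $y$, and $E(z)\le\liminf E_k(z_k)$ along it.*

**Proof.** *The costs.* Let $\phi^k(a)=\min_{a'}\{\phi(a')+k(a-a')^2\}$. These Moreau envelopes are convex, have Lipschitz derivatives, and increase to $\phi$. They satisfy $\phi^k(a)\ge\frac\alpha{1+\alpha}a^2-\beta$. Mollify $\phi^k$ with a narrow even kernel and add $a^2/k$. This gives a function $\phi_k$ admissible in Problem 8 with
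$$\phi^k\le\phi_k\le\phi^k+(1+a^2)/k .$$

Let $\tilde f_k(v)$ be the average of $f(\theta v)$ against a smooth probability density on $\theta\in[1,1+1/k]$. It is convex, smooth for $v>0$, and converges to $f$ uniformly on bounded sets. It is at least $-C(1+v)$, uniformly in $k$. If $f(v)/v$ is nonincreasing, so is $\tilde f_k(v)/v$. Put $f_k=\tilde f_k+\epsilon_kv^{-3}$.

*The profiles.* Choose a smooth function $\xi_x$ on $[0,T_x]$ going from $0$ to $S$, with $\dot\xi_x>0$ and $\dot\xi_x(0)=1$. Put $x_k=(1-\eta_k)x+\eta_k\xi_x$, and define $y_k$ likewise. Both have positive speed and the same initial speed. Choose first $\eta_k\in(0,1/k]$ and then $\epsilon_k>0$ sufficiently small. This gives (a).

*The gates.* Take $s_i=iS/k$, and let $I_i$ be the interval between the times at which $x_k$ and $y_k$ reach $s_i$. Assumption 3 gives the required condition at the last gate.

*Proof of (b).* The lower bounds on $\phi_k$ and $f_k$ bound $E_k$ from below and allow us to apply Lemma 7 to $z_k$. For fixed $j$ we have $\phi_k\ge\phi^j$ when $k\ge j$. Weak lower semicontinuity, followed by monotone convergence as $j\to\infty$, gives $E(z)\le\liminf E_k(z_k)$.

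If $z_k$ has reached a gate by time $t$, then so has $x_k$ or $y_k$. If both $x_k$ and $y_k$ have reached it, then so has $z_k$. Hence
$$\min(x_k,y_k)-S/k\le z_k\le\max(x_k,y_k)+S/k .$$
The duration of $z_k$ is between $T_x$ and $T_y$. So $z$ lies between $x$ and $y$. □

**Proof of Theorem 5.** Put $w_k^\lambda=(1-\lambda)w_{x_k}+\lambda w_{y_k}$ and $T^\lambda=(1-\lambda)T_x+\lambda T_y$. Let $z_k$ minimize $E_k+kV_k$ on $K_k$, where
$$V_k(z)=\int_0^S(w_z-w_k^\lambda)_+^2\,ds+(T_z-T^\lambda)_+^2 .$$
Apply (12) at $z_k$ with the competitors $x_k$ and $y_k$, and average the two inequalities with weights $1-\lambda$ and $\lambda$. The result is
$$E_k(z_k)+2kV_k(z_k)\le(1-\lambda)E_k(x_k)+\lambda E_k(y_k).$$
By Lemma 13, $V_k(z_k)\to0$, and a subsequence of $z_k$ converges to a profile $z$ between $x$ and $y$ that satisfies the three inequalities. These properties imply (2). The bound on $J$ follows because $\psi$ is convex and nondecreasing. □

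**Proof of Theorem 6.** *Part 1.* The constraints (2) are closed under convergence in $d$, so Lemma 7 gives compactness. Suppose that the sublevel set is a disjoint union of compact sets $\mathcal A\ni x$ and $\mathcal B\ni y$, at distance $2\delta>0$. Apply Lemma 13 to $x$ and $y$, and put
$$\psi_k(s,w)=k\int_0^{1/k}\psi(s,w+\theta)\,d\theta,$$
$$F_k(z)=E_k(z)+\int_0^S\Big[\psi_k(s,w_z)+k\big(w_z-\max(w_{x_k},w_{y_k})\big)_+^2\Big]ds .$$
Here $\psi_k$ is $C^1$ in $w$ and converges to $\psi$ uniformly on bounded sets. Thus $\ell_k=\max\{F_k(x_k),F_k(y_k)\}$ satisfies $\limsup\ell_k\le\ell$.

By Corollary 12, the set $\{F_k\le\ell_k\}$ is connected. It is also connected for $d$, since a profile depends continuously on its pace. It contains $x_k$ and $y_k$, so for large $k$ it contains a profile $z_k$ at distance exactly $\delta$ from $\mathcal A$.

By Lemma 13, a subsequence converges to a profile $z$ between $x$ and $y$ with $J(z)\le\ell$. The penalty forces $w_z\le\max(w_x,w_y)$, so $z$ is feasible. But $z$ is at distance $\delta$ from $\mathcal A$, so it belongs to neither $\mathcal A$ nor $\mathcal B$. This is a contradiction.

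*Part 2.* A strict local optimum $x$ is an isolated point of the connected set $\{J\le J(x)\}$, so it is the only point of that set.

Now let $x$ be a local optimum that does not wait, and suppose that $J(y)<J(x)$ for a feasible $y$. The profiles $z_\lambda$ of Theorem 5 are feasible, and $J(z_\lambda)<J(x)$ for $\lambda>0$. By compactness, they converge along a sequence $\lambda\downarrow0$ to a profile $z$ with $w_z\le w_x$ and $T_z\le T_x$.

For any profile, the change of variables formula shows that $\int_0^Sw^{-1/2}ds$ is the time spent at positive speed. Hence
$$T_x\ge T_z\ge\int_0^Sw_z^{-1/2}ds\ge\int_0^Sw_x^{-1/2}ds=T_x .$$
So $w_z=w_x$ and $z$ does not wait. A profile that does not wait is determined by its squared speed, so $z=x$. This contradicts local optimality.

*Part 3.* Take optimal profiles for two speed limits. Apply Theorem 5 to them in the problem with $\bar w=\infty$. The resulting profile obeys the averaged speed limit and has at most the averaged cost. □

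## 5. Global convergence of SCFS

Theorem 5 also bounds the number of convex problems that Algorithm 1 has to solve. Choose the units of length, time and cost so that the following normalization holds.

**Assumption 14** (*Positive Speed*). We have $S=1$, $\bar w\le1$, $\phi(a)=a^2$ and $f,\psi\ge0$. There are $J_0,\rho\ge1$ such that $J(r_0)\le J_0$ and every feasible profile with $J\le J_0$ has speed at least $1/\rho$.

The last condition is a property of the sublevel set, and it is not imposed as a constraint. It can be arranged by adding to $f$ a large multiple of $(\delta-v)_+$, where $\delta$ is the minimum speed of $r_0$. This follows from the Hölder estimate in Section 4.2.

**Theorem 15** (*Global Convergence of SCFS*). *Let Assumptions 2, 3 and 14 hold, and let $J^*$ be the global optimal cost of Problem 1. There is a constant $C=O(\rho^{32}J_0^3)$, depending only on $\rho$ and $J_0$, such that Algorithm 1 satisfies*
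$$J(r_k)-J^*\le C/k\qquad(k\ge1).$$
*If $f(v)-\sigma v^2/2$ is convex on $[0,1]$ for some $\sigma\in(0,1]$, then also*
$$J(r_k)-J^*\le(1-\sigma/C)^kJ_0 .$$

The constant is not optimized. The final recursion in the proof is the usual one under hidden convexity; see [15]. The additional difficulty is that Theorem 5 controls the pace of the interpolant only in $L^1$.

**Proof.** Let $U_k(r)$ be the objective of (3) after minimizing over $Y$. It is convex and lower semicontinuous, $U_k\ge J$, and $U_k(r_k)=J(r_k)$. Put $B=\rho^5J_0$. On $\{r\in\Gamma:J(r)\le J_0\}$, and on segments between its points,
$$1\le r\le\rho,\qquad\|r'\|_2^2\le B .$$
By weak compactness, (3) has a solution, and $J(r_{k+1})\le\min_\Gamma U_k\le J(r_k)$.

*Step 1: descent toward any profile.* Let $r_k+h\in\Gamma$ have cost at most $J_0$. Along the segment from $r_k$ to $r_k+h$, the second derivative of $\int r'^2r^{-5}ds$ is
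$$\int_0^1\big(2r^{-5}h'^2-20r'r^{-6}hh'+30r'^2r^{-7}h^2\big)ds\ \ge\ \rho^{-5}\|h'\|_2^2-70B\|h\|_\infty^2 .$$
For $0<\eta\le1$ we have $\|h\|_\infty\le\|h\|_1/\eta+\sqrt\eta\,\|h'\|_2$. Taking $\eta=(148\rho^5B)^{-1}$ shows that the second derivative is at least
$$4B\|h\|_\infty^2-D\|h\|_1^2,\qquad D=148^3\rho^{10}B^3 .$$
Since $R$ is convex, for $0\le\theta\le1/2$,
$$J(r_k+\theta h)\le(1-\theta)J(r_k)+\theta J(r_k+h)-\theta B\|h\|_\infty^2+\tfrac12\theta D\|h\|_1^2 .$$

Fix $\theta=1/(40\rho)$, so that $\|\theta h\|_\infty\le1/40$. For $|\xi|\le1/10$ we have $(1+5\xi)^{-1}-(1+\xi)^{-5}\le40\xi^2$. With $\xi=\theta h/r_k$, this gives
$$U_k(r_k+\theta h)\le J(r_k+\theta h)+40B\theta^2\|h\|_\infty^2 .$$
Since $40\theta\le1$, the last two displayed inequalities yield
$$\min_\Gamma U_k\le J(r_k)+\theta\Big[J(r_k+h)-J(r_k)+\tfrac12D\|h\|_1^2\Big].\tag{13}$$

*Step 2: choice of the profile.* By Theorem 6 a global optimum exists. Denote its squared speed and duration by $w^*,T^*$, and those of $r_k$ by $w_k,T_k$. Put
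$$\Delta_k=J(r_k)-J^*,\qquad W=\|w_k-w^*\|_2\le1 .$$
Let $r_k+h$ be the pace of the interpolant of Theorem 5, with weight $\lambda$ on the optimum. Then $J(r_k+h)\le J(r_k)-\lambda\Delta_k$.

The function $w^{-1/2}$ has Lipschitz constant $\rho^3/2$ on $[\rho^{-2},1]$. The bounds on $w_z$ and $T_z$ in Theorem 5 therefore give
$$h\ge-\tfrac12\lambda\rho^3|w_k-w^*|,\qquad\int_0^1h\,ds\le\lambda(T^*-T_k)\le\tfrac12\lambda\rho^3W .$$
Hence $\|h\|_1=\int h+2\int(-h)_+\le\frac32\lambda\rho^3W$. With $\Lambda=2D\rho^6$, (13) implies
$$\Delta_{k+1}\le\min_\Gamma U_k-J^*\le\Delta_k-\theta\big(\lambda\Delta_k-\Lambda\lambda^2W^2\big)\qquad\forall\lambda\in[0,1].\tag{14}$$

Put $C=160\Lambda/\theta$. Since $\Delta_k\le J_0\le\Lambda$, we may take $\lambda=\Delta_k/(2\Lambda)$. Then $\Delta_{k+1}\le\Delta_k-\Delta_k^2/C$, which implies $\Delta_k\le C/k$.

*Step 3: the strongly convex case.* Let $f_0(v)=v^5$ on $[0,1]$ and $f_0(v)=5v-4$ for $v\ge1$. On feasible profiles, $\int f_0(v)\,dt=\int w^2ds$. So $J$ is unchanged if $(f,\psi)$ is replaced by
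$$\big(f-\sigma f_0/20,\ \ \psi+\sigma w^2/20\big).$$
These data satisfy Assumptions 2 and 3, because $f_0''\le20$ on $[0,1]$, $f_0$ is $C^1$ and affine beyond $1$, and $f_0(v)/v$ is nondecreasing.

Apply Theorem 5 to the new data with $\lambda=1/2$. Strong convexity of $w^2$ gives
$$J^*\le\tfrac12\big(J(r_k)+J^*\big)-\sigma W^2/80,$$
so $W^2\le40\Delta_k/\sigma$. Taking $\lambda=\sigma/(80\Lambda)$ in (14) gives $\Delta_{k+1}\le(1-\sigma/C)\Delta_k$. □

In [1], local optimality means first order stationarity. Under the assumptions of Theorem 15, this weaker property is already sufficient. If $J$ has no feasible direction of strict first order descent at $r_0$, then $r_0$ minimizes the convex function $U_0$, which has the same directional derivatives there. By (14), $J(r_0)=J^*$.

## 6. Examples

*Vehicles and robot arms.* For a vehicle on a path of curvature $\kappa(s)$, limits on the yaw rate $\kappa v$ and on the lateral acceleration $\kappa v^2$ are upper bounds on $w$. The integral of the squared total acceleration is
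$$\int(a^2+\kappa^2v^4)\,dt=\int a^2\,dt+\int\kappa(s)^2w^{3/2}\,ds,$$
which satisfies Assumption 2 when $\kappa$ is bounded.

The same cost arises for the gravity free robot arm model of [1], with inertia matrix $\mathbf M$ and torque $\tau$. Parametrize the path by arc length in the metric $\mathbf M$. Then $\tau^T\mathbf M^{-1}\tau=a^2+\kappa^2v^4$, where $\kappa$ is the geodesic curvature. Joint speed limits are again upper bounds on $w$. The results therefore apply to this effort cost for any number of joints. They do not cover limits on individual joint torques.

*Lower speed limits create spurious optima.* The sign condition $m\ge0$ in (11) reflects the fact that speed is limited only from above. This restriction cannot be dropped. Take $S=3$, $v_0=1$, $\bar w=1$, $T=1000$ and $J=\int a^2dt$, and add the requirement that the speed is at least $1$ at $s=1$ and at $s=3$.

By the Cauchy–Schwarz inequality, changing $v^{3/2}$ by $\zeta$ over a distance $l$ costs at least $4\zeta^2/(9l)$. Hence a stretch of length $l$ with unit end speeds and minimum speed $\delta$ costs at least
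$$\frac{16\,(1-\delta^{3/2})^2}{9l}.$$
For $\delta=0$, this bound is attained by making $v^{3/2}$ piecewise linear in $s$ with a stop at the midpoint. The stretch then takes time $3l$, plus any desired waiting time.

Waiting in $[0,1]$ thus costs $16/9$, and waiting in $[1,3]$ costs $8/9$. The first profile has $x(500)<1$ and the second has $x(500)>1$. A profile with $x(500)=1$ has minimum speed at most $1/250$ in both stretches, so it costs more than $2$. The sublevel set $\{J\le16/9\}$ is therefore disconnected. Its part with $x(500)<1$ contains a local optimum, whose cost exceeds $1$ and is not globally optimal.

## 7. Conclusion

This paper proved a hidden convexity of continuous time speed planning with moving obstacles and position dependent upper speed limits. Under Assumptions 2 and 3, each passing order has connected sublevel sets, and its strict or non waiting local optima are global. Under the additional Assumption 14, an SCFS iteration on time stamps approaches the optimal cost of the passing order at a rate independent of the number of obstacles.

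The results do not cover jerk limits, position dependent acceleration bounds, or local optima introduced by a fixed discretization. Whether a non strict local optimum that waits must be global is left open.
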